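# Minimax Rates for Linear Models Trained on a Lipschitz-Private Release of Embedding Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Feyisetan and Kasiviswanathan release embedding vectors under $(\epsilon,\delta)$-Lipschitz (metric) privacy. They bound the loss of linear models trained on the release in terms of the Gaussian width $\omega$ of the embedding set. We determine, up to absolute constants, the best excess loss that a one-round local release can guarantee in these terms. We assume vectors and predictors of bounded norm, a convex Lipschitz loss, $\omega\ge1$, $0\le\delta\le1/n$, and a number of users $n$ exceeding a fixed polynomial in $\omega,\epsilon,1/\epsilon$.

When $\omega^2\le\epsilon$ and $\ln n\le(\omega\epsilon)^{2/3}$, the answer is $\omega^{1/3}\epsilon^{-2/3}(\ln n)^{-1/2}$ at $\delta=1/n$ and $\omega^{1/2}\epsilon^{-1/2}(\ln n)^{-3/4}$ at $\delta=0$. We also find the whole transition between the two. The lower bound holds for the hinge loss. The matching mechanism does not depend on the loss, though we do not make it computationally efficient. It rests on a geometric fact: every convex set of width $\omega$ has a nonexpansive self-map, moving points by at most $t$, after which a Gaussian linear functional is typically $O(1+\omega/t)$-Lipschitz.

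## 1 Introduction

Lipschitz privacy requires nearby inputs to produce similar output distributions. It suits text embeddings, where distance reflects meaning. Each user perturbs a vector once, and an analyst can then train any number of models on the results.

Feyisetan and Kasiviswanathan (2021) proposed that the cost of such a release should depend on the Gaussian width $\omega$ of the embedding set and not on its ambient dimension. Their algorithm PRIVEMB applies a random projection and adds noise. Their Proposition 9 compares the smallest loss of a linear model on the private vectors with the smallest loss on the original vectors. For bounded vectors and the best projection dimension, its error term is $(\omega^2/\epsilon)^{1/3}$ up to logarithmic factors, and it does not decrease with $n$.

We ask how far a guarantee of this kind can be improved. A small loss on perturbed data does not by itself certify a good model, so we evaluate the trained model on the *original* vectors. Let $\mathsf R(n,\epsilon,\delta,\omega)$ be the optimal expected excess loss, in the worst case over subsets of the unit ball of width at most $\omega$, in any dimension (Definition 2).

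**Theorem 1.** *There is an absolute constant $C_0$ with the following property. If $\omega\ge1$, $\epsilon>0$, $n\ge(\omega+\epsilon+1/\epsilon)^{C_0}$ and $0\le\delta\le1/n$, then up to absolute constant factors*

$$
\mathsf R\asymp\min\left\{\frac1{\ln n},\ \ \frac{\omega}{(\ln n)^{3/2}},\ \ \frac{\sqrt{\omega/\epsilon}}{(\ln n)^{3/4}},\ \ \frac1\epsilon\sqrt{\frac{\min\{\epsilon,(\omega\epsilon)^{2/3}\}+\ln(1/\delta)}{\ln n}}\right\}.
$$

*The last term is infinite when $\delta=0$. The lower bound holds for the hinge loss. The upper bound is attained by a release that depends on neither the loss nor the labels.*

The bound for PRIVEMB is informative only when $\omega^2\lesssim\epsilon$. For $\omega^2\le\epsilon$ and $\ln n\le(\omega\epsilon)^{2/3}$, Theorem 1 reads as follows.

| Range of $\ln(1/\delta)$ | Optimal excess loss |
|---|---|
| from $\ln n$ to $(\omega\epsilon)^{2/3}$ | $\omega^{1/3}\epsilon^{-2/3}(\ln n)^{-1/2}$ |
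| from $(\omega\epsilon)^{2/3}$ to $\omega\epsilon/\sqrt{\ln n}$ | $\epsilon^{-1}\sqrt{\ln(1/\delta)/\ln n}$ |
| larger, including $\delta=0$ | $\omega^{1/2}\epsilon^{-1/2}(\ln n)^{-3/4}$ |

Thus the exponents of both $\omega$ and $\epsilon$ can be improved, even with pure privacy. Pure and approximate privacy nevertheless differ by a polynomial factor. Once $\ln n\ge\max\{\omega^2,(\omega\epsilon)^{2/3}\}$, the rate is $\omega/(\ln n)^{3/2}$ and both privacy parameters drop out.

### 1.1 Related Work

Metric privacy was developed by Chatzikokolakis et al. (2013) and applied to word embeddings by Feyisetan et al. (2020). Boedihardjo et al. (2024) characterize the error of releasing one point of a connected metric space under pure metric privacy. Our localization step is the net mechanism that they analyze. Random projections and Gaussian width also appear in the central model (Nikolov, 2023).

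The closest learning results concern ordinary non-interactive local differential privacy (LDP). At constant $\epsilon$, Dagan and Feldman (2020) show that excess loss $\alpha$ can require $\exp(\Omega(\alpha^{-0.19}))$ users in high dimension. Wang et al. (2020) show that $d\cdot(1/\alpha)^{O(1/\alpha^3)}$ users suffice. That setting corresponds to the first term of Theorem 1. Our subject is the effect of the width and the metric, which those results do not address. In LDP a sufficiently small $\delta$ gives no advantage (Bun et al., 2018), in contrast with the table above.

We borrow several techniques. Moment matching along a hidden direction is used by Diakonikolas et al. (2017) and by Dagan and Feldman. Its duality with polynomial approximation appears in Lepski et al. (1999). Klartag and Regev (2011) combine hypercontractivity with averages over subspheres in a similar way to us. Gaussian deconvolution is classical (Fan, 1991), and Dufraiche et al. (2026) apply it to locally private learning. Encoding a likelihood ratio in one biased bit follows Bassily and Smith (2015). Our smoothing lemma combines the degrees-of-freedom identity for convex projections (Meyer and Woodroofe, 2000) with a PAC-Bayesian change of measure (Catoni, 2007).

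## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $g$ for a standard Gaussian vector, and $\phi_\sigma$ for the density of $\mathcal N(0,\sigma^2\mathrm{Id})$. The projection onto a closed convex set $K$ is $\Pi_K$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Message spaces are standard Borel.

### 2.1 Background on Lipschitz Privacy

**Definition 1 (Lipschitz privacy).** A mechanism $\mathcal A$ on $\mathcal X\subset\mathbb R^d$ is $(\epsilon,\delta)$-Lipschitz private if, for all $x,x'\in\mathcal X$ and all events $U$,
$$\Pr[\mathcal A(x)\in U]\le e^{\epsilon\|x-x'\|}\Pr[\mathcal A(x')\in U]+\delta .$$

User $i\in[n]$ holds a private vector $x_i\in\mathcal X$ and a public label $y_i$. Here $\mathcal X$ is a known compact subset of the unit ball. The loss $\ell(a;y)$ is convex and 1-Lipschitz in $a$. We put
$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n\ell(\langle x_i,\theta\rangle;y_i),\qquad \Theta=\{\theta:\|\theta\|\le4\}.$$
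The radius 4 lets predictions cross the kink of the hinge loss. Other radii and Lipschitz constants reduce to these by rescaling the vectors and the loss.

In a *one-round protocol*, a public seed $S$ is drawn and user $i$ sends $Z_i=\mathcal A_i(x_i,S)$, using independent private coins. Each map $x\mapsto(S,\mathcal A_i(x,S))$ must be $(\epsilon,\delta)$-Lipschitz private. The seed could be a shared projection matrix, and $\mathcal A_i$ may depend on the loss and the labels. The analyst then outputs $\hat\theta\in\Theta$.

**Definition 2 (Optimal excess loss).** With $\omega(\mathcal X)=\mathbb E\sup_{x\in\mathcal X}\langle g,x\rangle$ denoting the Gaussian width,
$$\mathsf R(n,\epsilon,\delta,\omega)=\sup_{d,\ \ell,\ \omega(\mathcal X)\le\omega}\ \inf_{\text{protocols}}\ \sup_{\text{datasets}}\ \mathbb E\Big[\mathcal L(\hat\theta)-\min_\Theta\mathcal L\Big].$$

### 2.2 Gaussian Width

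Sudakov's inequality says that a set of width $\omega$ contains a $\rho$-net of log-cardinality at most $C\omega^2/\rho^2$ (Vershynin, 2018). We also use the following bound.

**Theorem 2 (McMullen, 1991; see Mourtada, 2023).** *For compact convex $K$ and $s>0$,*
$$\int\sup_{x\in K}\phi_s(z-x)\,dz\le e^{\omega(K)/s}.$$

Normalizing the integrand gives a probability density $\mu_s$ such that
$$\phi_s(z-x)\le e^{\omega(K)/s}\mu_s(z)\qquad\text{for all }x\in K,\ z\in\mathbb R^d. \tag{1}$$

### 2.3 Parameters

From now on we assume the hypotheses of Theorem 1. Put $L=\frac1{100}\ln n$, $N=e^L$ and $\Delta=\ln(1/\delta)\ge L$. Define
$$t_0=\min\Big\{1,\frac\omega{\sqrt L},\Big(\frac{\omega\sqrt L}\epsilon\Big)^{1/2}\Big\},\qquad r=\min\Big\{1,\Big(\frac{\omega^2}\epsilon\Big)^{1/3}\Big\},$$
$$\sigma_\star=\min\Big\{\frac{t_0}{\sqrt L},\ \sqrt{\frac r\epsilon}+\frac{\sqrt\Delta}\epsilon\Big\},\qquad\alpha=\frac{\sigma_\star}{\sqrt L}.$$
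Theorem 1 asserts that $\mathsf R\asymp\alpha$.

Call a quantity *moderate* if it is bounded by a fixed polynomial in $\omega,\epsilon,1/\epsilon,L$. For example, $1/\alpha$ and $1/\sigma_\star$ are moderate. We take $C_0$ so large that $L$ exceeds any constant we need, and each of the finitely many moderate quantities below is at most $N^{1/10}$.

## 3 Our Approach

We work on $K=\operatorname{conv}\mathcal X$, which has the same width as $\mathcal X$. Each user releases a vector together with a signed weight. The weighted vector should behave like the input plus Gaussian noise of scale $\sigma_\star$, even when adding that noise directly would not be private. Proofs for this section are in Appendix A.

**Definition 3 (Simulation).** A random pair $(w,B)$ with $|B|\le N^3$ *simulates* a distribution $P$ with error $\gamma$ if $|\mathbb E[B\varphi(w)]-\int\varphi\,dP|\le\gamma\|\varphi\|_\infty$ for every bounded measurable $\varphi$.

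The difficulty is that privacy must hold for arbitrarily close inputs, and small width says little about short differences. The $\ell_1$ ball has width $O(\sqrt{\log d})$, but its differences point in every direction. The sensitivity of an $m\times d$ Gaussian projection on this ball is therefore its operator norm, which is of order $\sqrt{d/m}$. Thus Lemma 4 of Feyisetan and Kasiviswanathan (2021) needs the width of the *normalized* differences in place of $\omega$. We recover control in terms of $\omega$ by first applying a nonlinear map.

**Lemma 3 (Smoothing).** *For $t>0$, define $\psi_t(x)=\mathbb E\,\Pi_K(x+(t^2/\omega)g)$. Then $\psi_t:K\to K$ is 1-Lipschitz and $\|\psi_t(x)-x\|\le t$. For each $u\ge0$, with probability at least $1-e^{-u}$ over a standard Gaussian vector $\xi$, the function $x\mapsto\langle\xi,\psi_t(x)\rangle$ is $\sqrt{6\omega^2/t^2+4u}$-Lipschitz on all of $K$.*

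The second ingredient locates the input coarsely.

**Claim 4 (Localization).** *If $L\le(\omega\epsilon)^{2/3}$, there is an $(\epsilon/4,0)$-Lipschitz private mechanism that outputs a nonempty closed convex set $K'\subseteq K$ of diameter at most $C_1r$. This set contains the input with probability at least $1-1/N$.*

The third ingredient transmits what smoothing removes, using a faint signal with a large weight. For $f:K\to\mathbb R^d$ and $T\subseteq K$, define the closed set
$$\mathcal G(f,\sigma,T,M)=\{w:\ x\mapsto\ln\phi_\sigma(w-f(x))\text{ is }M\text{-Lipschitz on }T\}.$$
Given a reference density $\mu$, the procedure $\mathrm{ONEBIT}(f,\sigma,\mu)$ draws $w\sim\mu$ independently of its input $x$. It then draws $B\in\{\pm N^3\}$ with conditional mean
$$R_x(w)=\mathbf 1\big[w\in\mathcal G(f,\sigma,K,\epsilon N/4)\big]\cdot\min\Big\{\frac{\phi_\sigma(w-f(x))}{\mu(w)},\,N^2\Big\},$$
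and outputs $(w,B)$.

**Lemma 5.** *Let $f=\psi_\alpha$, or $f=\psi_\alpha-\psi_t$ with $t\ge\alpha$. Let $\sigma\ge\sigma_\star$, and suppose that one of the following holds:*

*(i) $\|f\|\le\sigma\sqrt L$ on $K$, and $\mu=\phi_\sigma$;*

*(ii) $f=\psi_\alpha$, $\sigma=\omega/L$, and $\mu=\mu_\sigma$.*

*Then $\mathrm{ONEBIT}(f,\sigma,\mu)$ is $(\epsilon/2,0)$-Lipschitz private and simulates $\mathcal N(f(x),\sigma^2\mathrm{Id})$ with error $3/N$.*

Each user runs the following algorithm, in which $C_2$ is a sufficiently large constant.

> **Algorithm 1: SMOOTHEMB**
>
> **Input:** $x\in K$. **Output:** a vector and a weight.
>
> 1. If $\sigma_\star=1/\sqrt L$, return $\mathrm{ONEBIT}(\psi_\alpha,\sigma_\star,\phi_{\sigma_\star})$. If $\sigma_\star=\omega/L$, return $\mathrm{ONEBIT}(\psi_\alpha,\sigma_\star,\mu_{\sigma_\star})$.
> 2. Obtain $K'$ from Claim 4. Set $\bar x=\Pi_{K'}(x)$ and $\sigma_1=C_2\sigma_\star$.
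> 3. If $\sigma_\star<t_0/\sqrt L$, return $(\bar x+\sigma_1g,\,1)$.
> 4. Draw $w'\sim\mathcal N(\psi_{t_0}(\bar x),\sigma_1^2\mathrm{Id})$ conditioned on $\mathcal G(\psi_{t_0},\sigma_1,K',\epsilon/8)$. Independently, run $\mathrm{ONEBIT}(\psi_\alpha-\psi_{t_0},2\sigma_\star,\phi_{2\sigma_\star})$ on $x$ to get $(w'',B)$. Return $(w'+w'',B)$.

**Proposition 6.** *SMOOTHEMB is $(\epsilon,\delta)$-Lipschitz private. There are a known $\sigma\in[\sigma_\star,C\sigma_\star]$ and a map $f:K\to K$ with $\|f(x)-x\|\le\alpha$ such that, on every input $x$, the output simulates $\mathcal N(f(x),\sigma^2\mathrm{Id})$ with error $7/N$.*

## 4 Utility Analysis of Alg. SMOOTHEMB

The analyst removes the simulated noise from the low frequencies of the loss. Subtracting a constant for each label, we may assume $\ell(0;y)=0$. Extend $\ell(\cdot;y)$ from $[-4,4]$ by reflection to a 1-Lipschitz function of period 16.

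Let $k=\lfloor\sqrt L/(2\sigma)\rfloor$, so that $k\asymp1/\alpha$. Jackson's theorem (DeVore and Lorentz, 1993) gives a real trigonometric polynomial
$$q_y(a)=\sum_{|j|\le k}c_{y,j}e^{\mathrm i\xi_ja},\qquad\xi_j=\pi j/8,$$
that is uniformly within $C/k$ of this function. Define
$$\varphi_{\theta,y}(w)=\sum_{|j|\le k}c_{y,j}\exp\Big(\mathrm i\xi_j\langle w,\theta\rangle+\tfrac12\xi_j^2\sigma^2\|\theta\|^2\Big),\qquad\widehat{\mathcal L}(\theta)=\frac1n\sum_{i=1}^nB_i\,\varphi_{\theta,y_i}(w_i).$$
Let $\Theta'$ be a smallest $\alpha$-net contained in $\Theta\cap\alpha^{-1}\operatorname{conv}(K\cup-K)$. The analyst outputs a minimizer $\hat\theta$ of $\widehat{\mathcal L}$ over $\Theta'$.

**Proposition 7.** *For every dataset and every convex 1-Lipschitz loss,*
$$\mathbb E\,\mathcal L(\hat\theta)-\min_\Theta\mathcal L\le C\alpha\qquad\text{and}\qquad\mathbb E\,\Big|\widehat{\mathcal L}(\hat\theta)-\min_\Theta\mathcal L\Big|\le C\alpha .$$

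The first inequality is the upper bound in Theorem 1. The second is a two-sided counterpart, in expectation, of the guarantee for PRIVEMB. The proof is in Appendix B.

## 5 Lower Bound

A set of width $\omega$ can contain a sphere of radius $t$ and dimension about $\omega^2/t^2$. We bound what a private message reveals about a point of such a sphere, and then hide the optimal model along a random direction. Proofs of the lemmas and the proposition are in Appendix C. Norms of functions on $S^{d-1}$ refer to the uniform probability measure.

### 5.1 Information in a Private Message

**Definition 4.** A mechanism $\mathcal B$ on $S^{d-1}$ is *$(I,\eta)$-bounded* if there are a probability measure $Q$ on its outputs and a bounded measurable function $F_z(u)\ge0$ such that:

- for every $u$, the measure $F_z(u)\,Q(dz)$ is at most the law of $\mathcal B(u)$;
- for $Q$-almost every $z$, $\|F_z\|_1\le1$ and $\|F_z\|_2^2\le e^I$;
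- $\int\|F_z\|_1\,Q(dz)\ge1-\eta$.

Informally, a message carries at most $I$ nats about a uniform input, except with probability $\eta$.

**Lemma 8.** *A $(\lambda,\delta)$-Lipschitz private mechanism on $S^{d-1}$, $d\ge3$, is*

*(a) $(2\lambda,\delta)$-bounded, and*

*(b) $\big(C_3(1+\lambda^2/d),\ (1+\lambda2^{d+3})\delta\big)$-bounded, where $C_3\ge1$ is an absolute constant.*

For $d\gg\lambda$, part (b) allows much less information than part (a), but it requires $\delta$ to be exponentially small in $d$. This is the source of the transition in Theorem 1.

### 5.2 Hiding a Linear Model

**Claim 9.** *Let $m\ge1$ be an integer, $0<\kappa\le1$, and $h=\kappa/(20m)$. There are probability measures $\nu_+,\nu_-$ on $[-\kappa,\kappa]$ that have the same first $m$ moments and satisfy $\nu_\pm(\{\pm h\})\ge0.9$.*

For $v\in S^{d-1}$, let $\mathcal D_{v,\pm}$ be the law of $av+\sqrt{1-a^2}\,\zeta$. Here $a\sim\nu_\pm$, and $\zeta$ is an independent uniform unit vector orthogonal to $v$.

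**Lemma 10.** *Let $J=m+\lceil I\rceil$, $\kappa^2=m/(120J)$ and $d\ge240J$. If $\mathcal B$ is $(I,\eta)$-bounded and $v$ is uniform, then*
$$\mathbb E_v\,\mathrm{TV}\big(\mathcal B(\mathcal D_{v,+}),\mathcal B(\mathcal D_{v,-})\big)\le\eta+\tfrac32\,2^{-m}.$$

The hard embedding set is $\mathcal X_{t,d}=\{\tfrac12,-\tfrac18\}\times tS^{d-1}\subset\mathbb R^{d+1}$ with $t\le1/40$. It lies in the unit ball and has width at most $\frac12+t\sqrt d$. A protocol on this set induces the mechanisms $\mathcal B_i(u)=\big(S,\mathcal A_i((\frac12,tu),S)\big)$ on $S^{d-1}$, which are $(\epsilon t,\delta)$-Lipschitz private.

**Proposition 11.** *There is an absolute constant $C_4$ such that the following holds. If $d\ge C_4(L+I)$ and every $\mathcal B_i$ is $(I,1/n)$-bounded when all labels are $+1$, then on some dataset in $\mathcal X_{t,d}$ the expected excess hinge loss is at least*
$$\frac{c\,t}{\sqrt{L(L+I)}}-\frac C{\sqrt n}.$$

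### 5.3 Proof of Theorem 1

Only the lower bound remains. We use two instances. Let $c_0\le1/40$ be a sufficiently small constant. Since $\omega\ge1$, the width constraint holds whenever $t^2d\le\omega^2/4$.

**First instance.** Take $t=c_0\min\{r,\omega/\sqrt L\}$, $I=2\epsilon t$ and $d=\lceil C_4(L+I)\rceil$. Then $t^2d\le C(t^2L+\epsilon t^3)\le Cc_0^2\omega^2$. By Lemma 8(a), Proposition 11 applies. Its main term is at least
$$c\min\big\{t/L,\sqrt{t/(\epsilon L)}\big\}\ \gtrsim\ \min\big\{t_0/L,\sqrt{r/(\epsilon L)}\big\}. \tag{2}$$
To verify the last inequality, distinguish three cases.

- If $r>\omega/\sqrt L$, then $t\gtrsim t_0$ and $\epsilon t\le\epsilon r\le\omega^2/r^2<L$. The left side is then $ct/L$.
- If $r=1\le\omega/\sqrt L$, then $t\asymp r\ge t_0$.
- If $r<1$ and $r\le\omega/\sqrt L$, then $t\asymp r$ and $\epsilon r=\omega^2/r^2\ge L$. The left side is then of order $\sqrt{r/(\epsilon L)}$.

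**Second instance.** Take
$$t=c_0\min\{t_0,\sqrt{L\Delta}/\epsilon\},\quad\lambda=\epsilon t,\quad I=2C_3L,\quad d=\lceil C_4(L+I)+\lambda^2/L\rceil .$$
Then $t^2d\le Ct^2L+\epsilon^2t^4/L\le Cc_0^2\omega^2$. If $\lambda\le L$, Lemma 8(a) shows that each $\mathcal B_i$ is $(I,1/n)$-bounded.

If $\lambda>L$, then each of $d,\lambda,\ln n$ is at most $C\lambda^2/L$, whereas $\Delta\ge\lambda^2/(c_0^2L)$. For small $c_0$ this gives $(1+\lambda2^{d+3})\delta\le1/n$. Also $\lambda^2/d\le L$, so Lemma 8(b) shows that each $\mathcal B_i$ is $(I,1/n)$-bounded. In either case the main term of Proposition 11 is of order
$$t/L\asymp\min\big\{t_0/L,\ \epsilon^{-1}\sqrt{\Delta/L}\big\}. \tag{3}$$

The right sides of (2) and (3) sum to at least $\alpha$, so one instance has main term at least $c\alpha$. The term $C/\sqrt n$ is negligible because $1/\alpha$ is moderate. ∎

## 6 Concluding Remarks

Under the hypotheses of Theorem 1, no guarantee stated in terms of $n,\epsilon,\delta$ and the Gaussian width can improve on SMOOTHEMB by more than a constant factor. This is a worst-case statement. Our hard sets have dimension $O(\ln n+\omega\epsilon)$, and a particular embedding set or a smoother loss may allow a faster rate. We leave open the rate for small $n$, a characterization for each individual embedding set, and an efficient optimal algorithm.

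# Supplementary Material

## A Missing Details from Section 3

**Proof of Lemma 3.** Put $s=t^2/\omega$ and $D=\omega/s=\omega^2/t^2$. The map $\psi_t$ is an average of 1-Lipschitz maps into the convex set $K$, so it is 1-Lipschitz and takes values in $K$.

For $x\in K$ and $p=\Pi_K(x+sg)$, the projection inequality $\langle x+sg-p,\,x-p\rangle\le0$ gives $\|p-x\|^2\le s\langle g,p-x\rangle$. Taking expectations, $\|\psi_t(x)-x\|^2\le s\omega=t^2$.

The map $\Pi_K$ is 1-Lipschitz and is the gradient of the convex function $z\mapsto\max_{x\in K}(\langle z,x\rangle-\|x\|^2/2)$. Its Jacobian $A(z)$ therefore exists almost everywhere, is symmetric, and satisfies $0\preceq A(z)\preceq\mathrm{Id}$. The Jacobian of the smooth map $\psi_t$ is $H(x)=\mathbb EA(x+sg)$. Gaussian integration by parts gives
$$\operatorname{tr}H(x)=s^{-1}\,\mathbb E\langle g,\Pi_K(x+sg)\rangle\le D .$$

If a symmetric matrix $A$ has eigenvalues $a_i\in[0,1]$, then $\mathbb Ee^{\xi^\top A\xi/4}=\prod_i(1-a_i/2)^{-1/2}\le e^{\operatorname{tr}A/2}$. Hence
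$$Y(\xi)=\int\exp\Big(\tfrac14\xi^\top A(z)\xi-\tfrac12\operatorname{tr}A(z)\Big)\mu_s(z)\,dz$$
has mean at most 1, and $Y(\xi)\le e^u$ with probability at least $1-e^{-u}$.

By Jensen's inequality and (1), for *every* $x\in K$,
$$\exp\Big(\tfrac14\xi^\top H(x)\xi-\tfrac12D\Big)\le\int\exp\Big(\tfrac14\xi^\top A(z)\xi-\tfrac12\operatorname{tr}A(z)\Big)\phi_s(z-x)\,dz\le e^DY(\xi).$$
When $Y(\xi)\le e^u$, we obtain $\|H(x)\xi\|^2\le\xi^\top H(x)\xi\le6D+4u$ throughout $K$. The gradient of $\langle\xi,\psi_t(\cdot)\rangle$ at $x$ is $H(x)\xi$, so integrating along segments of $K$ finishes the proof. ∎

**Proof of Claim 4.** If $r=1$, output $K$. Otherwise $\omega^2/r^2=\epsilon r=(\omega\epsilon)^{2/3}\ge L$, and $K$ contains an $r$-net $V$ with $\ln|V|\le C\epsilon r$.

Choose $v\in V$ with probability proportional to $e^{-\epsilon\|x-v\|/8}$ (McSherry and Talwar, 2007). The logarithms of each weight and of the normalizer are $\epsilon/8$-Lipschitz in $x$, which gives privacy. Some net point is within $r$ of $x$. Thus, except with probability $e^{-L}$,
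$$\|x-v\|\le\rho:=r+8(\ln|V|+L)/\epsilon\le Cr.$$
Output the intersection of $K$ with the closed ball of radius $\rho$ about $v$. ∎

The next two proofs use the following identity. If $w=f(x_0)+\sigma g$, then
$$\ln\phi_\sigma(w-f(x))=\frac{\langle g,f(x)\rangle}\sigma-\frac{\|f(x)-f(x_0)\|^2}{2\sigma^2}+(\text{terms independent of }x). \tag{4}$$

**Proof of Lemma 5.** *Privacy.* The function $a\mapsto\min\{e^a,N^2\}$ is $N^2$-Lipschitz. For each $w$, the function $x\mapsto R_x(w)/N^3$ is therefore $\epsilon/4$-Lipschitz, with values in $[0,\frac12]$. The two values of $B$ have conditional probabilities $\frac12(1\pm R_x(w)/N^3)$, whose logarithms are $\epsilon/2$-Lipschitz in $x$. The law of $w$ does not depend on $x$, so privacy follows.

*Simulation.* Fix the input $x_0$. Write $p(w)=\phi_\sigma(w-f(x_0))$ and $\mathcal G=\mathcal G(f,\sigma,K,\epsilon N/4)$. We have $\mathbb E[B\varphi(w)]=\int\varphi R_{x_0}\mu$ and $0\le R_{x_0}\mu\le p$. The error is thus at most
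$$\Pr_{w\sim p}[w\notin\mathcal G]+\Pr_{w\sim p}[p(w)>N^2\mu(w)].$$

The map $f$ is 2-Lipschitz and $K$ has diameter at most 2. By Lemma 3 with $u=L$, except with probability $2/N$, the function (4) has Lipschitz constant at most
$$2\sigma^{-1}\sqrt{6\omega^2/\alpha^2+4L}+8\sigma^{-2}.$$
This quantity and $4/\epsilon$ are moderate, so it is at most $\epsilon N/4$. The first probability is therefore at most $2/N$.

In case (ii), the second probability is zero by (1). In case (i), $\ln(p/\mu)$ has law $\mathcal N(a^2/2,a^2)$ under $p$, where $a=\|f(x_0)\|/\sigma\le\sqrt L$. It exceeds $2L$ with probability at most $e^{-9L/8}\le1/N$. ∎

**Proof of Proposition 6.** If the algorithm returns in Step 1, apply Lemma 5 with $f=\psi_\alpha$.

Otherwise $\sigma_\star<\min\{1/\sqrt L,\omega/L\}$. Then either $(\omega\sqrt L/\epsilon)^{1/2}<\omega/\sqrt L$ or $\sqrt\Delta/\epsilon<\omega/L$. Each implies $L\le(\omega\epsilon)^{2/3}$, so Claim 4 applies. Step 2 spends $(\epsilon/4,0)$. For fixed $K'$ the map $x\mapsto\bar x$ is 1-Lipschitz, and $\bar x=x$ except with probability $1/N$.

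*Step 3.* Here $\sigma_\star=\sqrt{r/\epsilon}+\sqrt\Delta/\epsilon$, so $\delta>0$. Fix $K'$ and inputs $x,x'$, and let $\rho=\|\bar x-\bar x'\|\le\min\{\|x-x'\|,C_1r\}$. Under input $x$, the log-likelihood ratio of the two Gaussians has law $\mathcal N(\rho^2/2\sigma_1^2,\rho^2/\sigma_1^2)$. Except with probability $\delta$, it is at most
$$\frac{\rho^2}{2\sigma_1^2}+\frac{\rho\sqrt{2\Delta}}{\sigma_1}\le\epsilon\rho\Big(\frac{C_1}{2C_2^2}+\frac{\sqrt2}{C_2}\Big)\le\frac\epsilon2\|x-x'\|.$$
Averaging the resulting privacy inequality over $K'$ and using the privacy of Step 2 proves $(\epsilon,\delta)$-Lipschitz privacy. The output simulates $\mathcal N(x,\sigma_1^2\mathrm{Id})$ with error $2/N$.

*Step 4.* Here $t_0=(\omega\sqrt L/\epsilon)^{1/2}$ and $\sigma_\star=t_0/\sqrt L$. Put $D=\omega^2/t_0^2=\omega\epsilon/\sqrt L$. Then
$$\sigma_\star=\sqrt D/\epsilon,\qquad D\ge(\omega\epsilon)^{2/3}\ge\max\{L,\epsilon r\}.$$
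Apply (4) with $f=\psi_{t_0}$, $\sigma=\sigma_1$ and any $x_0\in K'$. By Lemma 3, except with probability $1/N$, its Lipschitz constant on $K'$ is at most
$$\frac{\sqrt{10D}}{\sigma_1}+\frac{C_1r}{\sigma_1^2}\le\epsilon\Big(\frac{\sqrt{10}}{C_2}+\frac{C_1}{C_2^2}\Big)\le\frac\epsilon8 .$$
So the conditioning event has probability at least $1-1/N$, whatever the value of $\bar x$.

On this event the Gaussian log-density is $\epsilon/8$-Lipschitz in $\bar x$. Hence the logarithm of the probability of the event is also $\epsilon/8$-Lipschitz, and drawing $w'$ spends $(\epsilon/4,0)$. The law of $w'$ is within total variation $2/N$ of $\mathcal N(\psi_{t_0}(x),\sigma_1^2\mathrm{Id})$.

Since $\alpha\le t_0$, we have $\|\psi_\alpha-\psi_{t_0}\|\le2t_0=2\sigma_\star\sqrt L$ on $K$. Lemma 5(i) therefore applies to $(w'',B)$. The total privacy cost is $\epsilon/4+\epsilon/4+\epsilon/2=\epsilon$, with $\delta=0$.

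Finally, condition on $w'$ and apply Lemma 5, and then replace the law of $w'$ by the Gaussian. The two steps have errors $3/N$ and $4/N$. So $(w'+w'',B)$ simulates $\mathcal N(\psi_\alpha(x),(\sigma_1^2+4\sigma_\star^2)\mathrm{Id})$ with error $7/N$. ∎

## B Missing Details from Section 4

**Proof of Proposition 7.** *The net.* Let $\theta_\alpha$ minimize $\mathcal L(\theta)+\frac\alpha2\|\theta\|^2$ over $\Theta$. Then $\mathcal L(\theta_\alpha)\le\min_\Theta\mathcal L+8\alpha$. The optimality condition reads
$$(\alpha+\tau)\theta_\alpha=-\frac1n\sum_is_ix_i$$
for some $\tau\ge0$ and $|s_i|\le1$. Hence $\theta_\alpha\in\alpha^{-1}\operatorname{conv}(K\cup-K)$. Since $\mathcal L$ is 1-Lipschitz,
$$\min_{\Theta'}\mathcal L\le\min_\Theta\mathcal L+9\alpha. \tag{5}$$
Also $\omega(K\cup-K)\le2\omega+1$. By Sudakov's inequality, $\ln|\Theta'|\le C\omega^2/\alpha^4$, which is moderate.

*Bias.* We have $|c_{y,j}|\le\|q_y\|_\infty\le C$ and $\frac12\xi_j^2\sigma^2\|\theta\|^2\le2k^2\sigma^2\le L/2$. Therefore
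$$\|\varphi_{\theta,y}\|_\infty\le Ck\sqrt N\le N^{2/3}.$$
The Gaussian characteristic function gives $\mathbb E\varphi_{\theta,y}(f(x)+\sigma g)=q_y(\langle f(x),\theta\rangle)$, and $\langle f(x),\theta\rangle\in[-4,4]$. By Proposition 6, for every $\theta\in\Theta$,
$$|\mathbb E\widehat{\mathcal L}(\theta)-\mathcal L(\theta)|\le7N^{-1/3}+C/k+4\alpha\le C\alpha.$$

*Fluctuation.* The summands of $\widehat{\mathcal L}(\theta)$ are independent and bounded by $N^4$, and $n=N^{100}$. By Hoeffding's lemma,
$$\mathbb E\max_{\Theta'}|\widehat{\mathcal L}-\mathbb E\widehat{\mathcal L}|\le N^4\sqrt{2\ln(2|\Theta'|)/n}\le\alpha .$$
Thus $\mathbb E\max_{\Theta'}|\widehat{\mathcal L}-\mathcal L|\le C\alpha$. Together with (5), this gives both assertions. ∎

## C Missing Details from Section 5

**Proof of Lemma 8.** Let $Q$ be the output law on a uniform input. Let $\widetilde F_z(u)$ be a jointly measurable density, with respect to $Q$, of the absolutely continuous part of the law of $\mathcal B(u)$. Put $F=\min\{\widetilde F,e^{2\lambda}\}$. By the definition of $Q$, we have $\|F_z\|_1\le1$ almost everywhere.

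*(a)* Averaging the privacy inequality over the second input gives $\Pr[\mathcal B(u)\in U]\le e^{2\lambda}Q(U)+\delta$ for every $U$. Hence $\int F_z(u)\,Q(dz)\ge1-\delta$. Also $\|F_z\|_2^2\le e^{2\lambda}\|F_z\|_1\le e^{2\lambda}$.

*(b)* If $\|u-u'\|\le2\rho$, then
$$\int\big(F_z(u)-e^{2\lambda\rho}F_z(u')\big)_+\,Q(dz)\le\delta. \tag{6}$$
For $\widetilde F$, this is the privacy inequality on the set where the integrand is positive, after removing a $Q$-null set carrying the singular parts. Truncating both densities at the same level cannot increase the integrand.

Let $\mathrm{Cap}(u,\rho)$ be the cap of geodesic radius $\rho$, and write $|\cdot|$ for uniform measure. We use two standard facts. First, $|\mathrm{Cap}(u,2\rho)|\le2^d|\mathrm{Cap}(u,\rho)|$, because $\sin2a\le2\sin a$. Second, by concentration on the sphere, the $\rho$-neighborhood of a set of measure at least $1/3$ has measure at least $1-Ce^{-cd\rho^2}$.

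The set $A_z=\{F_z\le2\}$ has measure at least $1/2$. Its relative measure in $\mathrm{Cap}(a,\rho)$ averages to $|A_z|$ over $a$. This relative measure is therefore at least $1/4$ for a set of centers $a$ of measure at least $1/3$.

Let $E_{z,\rho}$ be the set of $u$ for which $A_z$ has relative measure at least $2^{-d-2}$ in $\mathrm{Cap}(u,2\rho)$. By the first fact, it contains the $\rho$-neighborhood of those centers. By the second,
$$1-|E_{z,\rho}|\le Ce^{-cd\rho^2}. \tag{7}$$

Call $(z,u)$ *$\rho$-bad* if $u\in E_{z,\rho}$ and $F_z(u)>4e^{2\lambda\rho}$. For such a pair and a uniform $u'\in\mathrm{Cap}(u,2\rho)$,
$$\mathbb E_{u'}\big(F_z(u)-e^{2\lambda\rho}F_z(u')\big)_+\ge2^{-d-3}F_z(u).$$
By (6), the integral of $F$ over the $\rho$-bad pairs is at most $2^{d+3}\delta$.

Define $F'$ by setting $F$ to zero on the $(j/\lambda)$-bad pairs, for all integers $1\le j\le\lambda$. This removes mass at most $\lambda2^{d+3}\delta$. For every integer $j\ge0$ we now have
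$$|\{F'_z>4e^{2j}\}|\le Ce^{-cdj^2/\lambda^2}.$$
Indeed, this follows from (7) for $1\le j\le\lambda$, it is trivial for $j=0$, and the set is empty for $j>\lambda$. Since $5j-cdj^2/\lambda^2\le C\lambda^2/d$,
$$\|F'_z\|_2^2\le16+C\sum_{j\ge0}e^{4j-cdj^2/\lambda^2}\le Ce^{C\lambda^2/d}.$$
So $F'$ has the required properties. ∎

**Proof of Claim 9.** Let $p$ be a polynomial of degree at most $m$ that is bounded by 1 on $[-\kappa,\kappa]$. Bernstein's inequality gives $|p'(a)|\le m/\sqrt{\kappa^2-a^2}\le2m/\kappa$ for $|a|\le h$. Hence $|p(h)-p(-h)|\le1/5$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\tau=\tau^+-\tau^-$ on $[-\kappa,\kappa]$, of total variation norm at most $1/5$, with $\int p\,d\tau=p(h)-p(-h)$ for all $p$ of degree at most $m$. Taking $p=1$ shows that $\tau^+$ and $\tau^-$ have a common mass $M\le1/10$. Writing $\boldsymbol\delta_a$ for a point mass, set
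$$\nu_+=\frac{\boldsymbol\delta_h+\tau^-}{1+M},\qquad\nu_-=\frac{\boldsymbol\delta_{-h}+\tau^+}{1+M}.\qquad∎$$

**Proof of Lemma 10.** Define $TF(v)=\int F\,d\mathcal D_{v,+}-\int F\,d\mathcal D_{v,-}$. Averaged over $v$, each $\mathcal D_{v,\pm}$ is uniform. Definition 4 therefore bounds the expected total variation distance by
$$\eta+\tfrac12\int\|TF_z\|_1\,Q(dz).$$
It suffices to prove that $\|TF\|_2\le3\cdot2^{-m}$ whenever $\|F\|_1\le1$ and $\|F\|_2^2\le e^I$.

Write $F=\sum_jF_j$ in spherical harmonics. The Funk–Hecke and Laplace formulas (Atkinson and Han, 2012) give $TF=\sum_j\gamma_jF_j$, where
$$\gamma_j=\int P_j\,d(\nu_+-\nu_-),\qquad P_j(a)=\mathbb E\big(a+\mathrm i\sqrt{1-a^2}\,U\big)^j.$$
Here $U$ is one coordinate of a uniform point of $S^{d-2}$. Since $P_j$ is a polynomial of degree $j$, we have $\gamma_j=0$ for $j\le m$.

*Multipliers.* We have $\mathbb EU^{2k}\le(2k-1)!!/(d-1)^k\le(k/(d-1))^k$. Let $|a|\le\kappa$ and $m\le k\le j$. Using $a^2+(1-a^2)U^2\le1$ and then Minkowski's inequality,
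$$|P_j(a)|^2\le\mathbb E\big(a^2+(1-a^2)U^2\big)^k\le\Big(\kappa^2+\frac k{d-1}\Big)^k\le\Big(\frac k{60J}\Big)^k. \tag{8}$$

*Components.* For $q\ge2$, a spherical harmonic of degree $j$ satisfies $\|F_j\|_q\le(q-1)^{j/2}\|F_j\|_2$ (Beckner, 1992). Hölder's inequality and interpolation between $L^1$ and $L^2$ give
$$\|F_j\|_2^2=\langle F,F_j\rangle\le\|F\|_{q/(q-1)}\|F_j\|_q\le e^{I/q}(q-1)^{j/2}\|F_j\|_2 .$$
Taking $q=2+I/j$, we get for $1\le j\le J$ that
$$\|F_j\|_2^2\le e^{2j}(1+I/j)^j\le(15J/j)^j.$$

Now apply (8) with $k=\min\{j,J\}$:
$$\|TF\|_2^2\le4\sum_{m<j\le J}4^{-j}+4\cdot60^{-J}e^I\le9\cdot4^{-m}.\qquad∎$$

**Proof of Proposition 11.** Take $m=\lceil\log_2(3n)\rceil$, and let $J,\kappa,h,\nu_\pm$ be as in Lemma 10 and Claim 9. For a suitable $C_4$ we have $d\ge240J$. Moreover $h\asymp1/\sqrt{L(L+I)}$.

Draw a uniform $v\in S^{d-1}$ and an independent uniform sign $\chi$. Give every user the label $+1$. Given $(v,\chi)$, draw the vectors independently:
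$$x_i=\begin{cases}(\tfrac12,\,tu_i),\quad u_i\sim\mathcal D_{v,\chi},&\text{with probability }1/3,\\[2pt](-\tfrac18,\,tv),&\text{with probability }2/3.\end{cases}$$

*The sign is hidden.* Given $v,\chi$ and the seed, the messages are independent. For fixed $v$, the total variation distance between the transcripts under the two signs is thus at most the sum of the distances for the pairs $(S,Z_i)$. Vectors of the second type do not depend on $\chi$. By Lemma 10, the average of this sum over $v$ is at most
$$n\cdot\tfrac13\big(\tfrac1n+\tfrac1{2n}\big)=\tfrac12 .$$
Let $\hat\theta_0$ be the first coordinate of the output and put $\hat b=1-\hat\theta_0/2$. It follows that
$$\Pr[\chi\hat b\le0]\ge1/4. \tag{9}$$

*A wrong sign costs loss.* Fix $v$ and $\chi$, and let $\bar{\mathcal L}$ be the population hinge loss. For $\theta=(\theta_0,\theta')\in\Theta$, put $b=1-\theta_0/2$ and $s=\langle v,\theta'\rangle$. Let $\bar a$ be the mean of $\nu_\chi$.

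Vectors of the second type have norm at most $1/4$, so their hinge loss is linear on $\Theta$. Using $z_+=(|z|+z)/2$ and then Jensen's inequality,
$$6\bar{\mathcal L}(\theta)-5=\mathbb E\big|b-t\langle u,\theta'\rangle\big|-(4+\bar a)ts\ \ge\ \Gamma(b,s):=\mathbb E_{a\sim\nu_\chi}|b-tsa|-(4+\bar a)ts.$$
Equality holds when $\theta'=sv$. As a function of $s$, $\Gamma$ is nonincreasing and $6t$-Lipschitz.

Put $s_0=\sqrt{12}$. The constraint $4(1-b)^2+s^2\le16$ implies $s\le s_0+2|b|$. If $\chi b\le0$, the atom of $\nu_\chi$ at $\chi h$ gives $\Gamma(b,s_0)\ge\Gamma(0,s_0)+0.8|b|$. Since $12t\le0.3$,
$$\Gamma(b,s)\ge\Gamma(b,s_0)-12t|b|\ge\Gamma(0,s_0).$$

On the other hand, take $b^*=\chi th$, $s^*=s_0-2th$ and $\theta'=s^*v$. This point lies in $\Theta$, because
$$4(1+th)^2+(s_0-2th)^2=16-(4s_0-8)th+8t^2h^2\le16.$$
The same atom gives $\Gamma(b^*,s_0)\le\Gamma(0,s_0)-0.8\,th$, and hence
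$$\Gamma(b^*,s^*)\le\Gamma(b^*,s_0)+12t^2h\le\Gamma(0,s_0)-th/2.$$
Thus every $\theta\in\Theta$ with $\chi b\le0$ has excess population loss at least $th/12$. By (9), the expected excess population loss of $\hat\theta$ is at least $th/48$.

*From population to empirical loss.* Symmetrization and the contraction inequality give $\mathbb E\sup_\Theta|\mathcal L-\bar{\mathcal L}|\le C/\sqrt n$. The expected excess empirical loss is therefore at least $th/48-C/\sqrt n$ on average over the random dataset, and hence on some fixed dataset. ∎
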